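# A Sharp Threshold for *k*-Partite Consensus on Sparse Random Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents on an undirected signed network, divided into $k$ clusters. The only design parameter of an agent is its stubbornness, a constant weight on its own opinion. We determine when every cluster can be made to converge to a common decision in random block models with a fixed number of blocks, bounded weights, interactions between all pairs of distinct blocks, and mean degree of order $\Delta$, where $\Delta\to\infty$ and $\Delta=o(N)$. With high probability, the least number of agents that must be left out of exact agreement is $\lfloor Ne^{-(I^*+o(1))\Delta}\rfloor$, for an explicit constant $I^*$. If relationships are cooperative inside the clusters and antagonistic between them, then $I^*>0$, and consensus of all agents has a sharp threshold at $\Delta=\log N/I^*$. For $k\ge3$ equal clusters with unit weights and uniform edge probabilities, we compute $I^*$ in closed form and show that every exact consensus sets one cluster against all the others. Above the threshold, an agent that is told the magnitude of its cluster's target decision can learn its stubbornness by observing only its own opinion.

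## I. Introduction

Models of opinion formation have to explain both agreement and lasting disagreement. Signed networks are a natural setting for this, since they record which agents cooperate and which compete. Altafini [1] showed that a connected network with two internally cooperative and mutually hostile factions reaches bipartite consensus under the signed Laplacian flow, whatever the weights. The corresponding structure with $k$ factions is the clustering balance of Davis [2]. When three or more factions are needed, the signed Laplacian drives all opinions to zero. Results on group consensus, such as [3], [4], obtain several decisions by imposing exact identities on the row sums of the adjacency matrix.

De Pasquale and Valcher [5] proposed to keep the edge weights and to tune only the agents' stubbornness. They obtained $k$-partite consensus under a close friendship condition and a *homogeneity* condition, which requires all agents of a cluster to give exactly the same total weight to each cluster. They asked what can be done without homogeneity, and observed that their design is not fully distributed. Further sufficient conditions for three clusters appear in [6], and stabilization by self-loops is studied in [7].

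A network whose links are formed at random is not homogeneous: if degrees are of order $\Delta$, row sums fluctuate by $\sqrt\Delta$. The aim of this paper is to determine what stubbornness can achieve on such networks. We work with undirected block models having finitely many blocks, bounded weights, interactions between all pairs of distinct blocks, and $1\ll\Delta\ll N$. A cluster may contain several blocks, so homogeneity need not hold even in expectation. With high probability, the following statements hold.

- The best constant stubbornness leaves $\lfloor Ne^{-(I^*+o(1))\Delta}\rfloor$ agents out of exact agreement, where $I^*$ is given by a finite-dimensional variational formula. If $I^*>0$, consensus of all agents has a sharp threshold at $\Delta=\log N/I^*$ (Theorem 7).
- Suppose that there are $k\ge3$ equal clusters and unit weights, and that each agent has on average $a\Delta$ friends in its own cluster and $b\Delta$ enemies in each other cluster. Then
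$$I^*=b+\Big(\sqrt a-\sqrt{(k-2)b}\Big)_+^2 .$$
In every exact consensus, one cluster opposes all the others and outweighs them together (Theorem 8).
- In the same model, approximate agreement can be possible strictly below the threshold for exact agreement (Example 2).

We also give a tuning rule that works on any undirected network on which a prescribed decision without zero entries is attainable. Each agent needs only the magnitude of its target and its own opinion (Theorem 10).

The closest mathematical work concerns community detection. Atypical degree profiles determine the exact recovery thresholds in [8], [9], and signed graphs are treated in [10]. Optimal exponential error rates are found in [11], [12]. For a prescribed decision, our stubbornness matrix is a weighted version of the semidefinite dual certificate of Hajek, Wu and Xu [13] and Bandeira [14]. Our construction combines their argument with the core construction of Alon and Kahale [15].

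The main new step is the converse. It has to cover every stubbornness matrix and every decision, including decisions that depend on the graph and whose entries have very different orders of magnitude. We show that the fluctuations of the row sums have a destabilizing effect, uniformly over all these choices. As a result, only decisions that are *strictly* stable for the averaged network can be attained.

The paper is organized as follows. Section II states the problem and Section III collects preliminary results. Section IV gives the general solution, and Section V treats uniform antagonism. Section VI presents the tuning rule and Section VII concludes. The results quoted from the literature are stated in the Appendix.

**Notation.** We write $[1,n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the cardinality of a set or the total mass of a measure. The spectral norm is $\|\cdot\|$, and $M\succeq0$ means that $M$ is symmetric positive semidefinite. The submatrix of $A$ with rows in $B$ and columns in $E$ is $A_{BE}$. The number of neighbours of agent $i$ is $\deg(i)$, and $\mathrm{vol}(S)=\sum_{i\in S}\deg(i)$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line.

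## II. *k*-partite consensus on random networks: Problem statement

Let $A\in\mathbb R^{N\times N}$ be the symmetric adjacency matrix of a signed graph without self-loops. As in [5], the opinions evolve according to
$$\dot x(t)=-Mx(t),\qquad M=D-A,\qquad D=\mathrm{diag}\{d_1,\dots,d_N\}. \tag{1}$$
The real number $d_i$ is the *stubbornness* of agent $i$. It may be chosen with full knowledge of $A$.

**Assumption 1 on the communication structure.** [Random blocks] The agents are partitioned into blocks $\mathcal W_1,\dots,\mathcal W_q$ with $\big||\mathcal W_s|-\pi_sN\big|\le1$ and $\pi_s>0$. Each of the $k\ge2$ clusters $\mathcal V_1,\dots,\mathcal V_k$ is a union of blocks. For $s,t\in[1,q]$, let $\mu_{st}=\mu_{ts}$ be a finite measure on $[-1,1]\setminus\{0\}$. The entries $A_{ij}$, $i<j$, are independent. For $i\in\mathcal W_s$, $j\in\mathcal W_t$ and every Borel set $S$ not containing $0$,
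$$\mathbb P(A_{ij}\in S)=\frac{\Delta}{N}\,\mu_{st}(S).$$
The data $q,k,\pi_s,\mu_{st}$ and the grouping of blocks into clusters do not depend on $N$.

**Assumption 2 on the communication structure.** [Interaction and sparsity] One has $\mu_{st}\ne0$ for all $s\ne t$. Moreover, $\Delta\to\infty$ and $\Delta/N\to0$ as $N\to\infty$.

Both assumptions are in force in Sections III–V. We write $s(i)$ for the block of agent $i$. The model is *clustered* if its weights are positive inside the clusters and negative between them. This is the setting of [5], but our general results also allow edges of the opposite sign.

Let $E$ be a set of agents. System (1) reaches *$k$-partite consensus outside $E$* if, for almost every $x(0)$, the limit of $x(t)$ exists, is constant on each set $\mathcal V_h\setminus E$, and is not identically zero outside $E$. For $E=\emptyset$ this is the $k$-partite consensus of [5]. We want to determine the *defect*
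$$\mathrm{def}(A)=\min\{|E|:\ \text{some } D \text{ yields } k\text{-partite consensus outside } E\}.$$
The minimum exists, since one can take $D=\lambda_{\max}(A)I$ and put all agents but one in $E$. The problem of [5] is solvable exactly when $\mathrm{def}(A)=0$.

## III. *k*-partite consensus on random networks: Preliminary results

The first lemma is the analogue of [5, Lemma 1].

**Lemma 1.** *System (1) reaches $k$-partite consensus outside $E$ if and only if $M\succeq0$, every vector in $\ker M$ is constant on each set $\mathcal V_h\setminus E$, and some vector in $\ker M$ is nonzero outside $E$.*

*Proof.* Since $M$ is symmetric, $x(t)$ converges for almost every $x(0)$ if and only if $M\succeq0$. The limit is then the orthogonal projection of $x(0)$ onto $\ker M$. ∎

Suppose that these conditions hold and that no block is contained in $E$. A kernel vector that is nonzero outside $E$ takes a value $\alpha_s$ on $\mathcal W_s\setminus E$. We call $\alpha\in\mathbb R^q\setminus\{0\}$ a *decision vector* of the system.

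Let $X_{it}=\sum_{j\in\mathcal W_t}A_{ij}$ be the total weight that agent $i$ gives to block $t$, and set
$$\Lambda_{st}(\theta)=\pi_t\int(e^{\theta w}-1)\,d\mu_{st}(w),\qquad c_{st}=\Lambda_{st}'(0).$$
Note that $\pi_sc_{st}=\pi_tc_{ts}$. For a fixed $i\in\mathcal W_s$, the variables $X_{i1},\dots,X_{iq}$ are independent, and
$$\Delta^{-1}\log\mathbb E\,e^{\theta X_{it}}\to\Lambda_{st}(\theta)\qquad\text{for all }\theta\in\mathbb R. \tag{2}$$

Call $\alpha\in\mathbb R^q$ *admissible* if it has no zero entry and takes the same value on blocks of the same cluster. For such $\alpha$, define
$$Q_\alpha(f)=\sum_{s<t}\pi_sc_{st}\,\alpha_s\alpha_t\,(f_s-f_t)^2,\qquad f\in\mathbb R^q,$$
$$I_s(\alpha)=\sup_{\theta\ge0}\Big[-\sum_{t=1}^q\Lambda_{st}(-\theta\alpha_t/\alpha_s)\Big],\qquad I(\alpha)=\min_sI_s(\alpha). \tag{3}$$
Let $\mathcal S$ be the set of admissible $\alpha$ such that $Q_\alpha(f)>0$ for every nonconstant $f$. The exponent that governs the problem is
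$$I^*=\sup_{\alpha\in\mathcal S}I(\alpha),\qquad\text{with }I^*=0\text{ if }\mathcal S=\emptyset. \tag{4}$$
The condition $\alpha\in\mathcal S$ expresses strict stability of the decision in the averaged network of blocks. The number $I_s(\alpha)$ measures how rarely an agent of block $s$ is pushed by its neighbours against the sign of its cluster's decision.

**Lemma 2.** *The constant $I^*$ is finite. It does not change if (4) is restricted to vectors taking $k$ distinct values. If the model is clustered, then $I^*>0$.*

*Proof.* We have $0\le I_s\le\sum_t\pi_t|\mu_{st}|$. The set $\mathcal S$ is open among the admissible vectors, and $I$ is lower semicontinuous. This proves the first two claims.

In a clustered model, let $\alpha$ equal $-L$ on $\mathcal V_1$ and $1$ elsewhere. The pairs of blocks inside $\mathcal V_1$ contribute nonnegative terms to $Q_\alpha$. The pairs with exactly one block in $\mathcal V_1$ contribute $L$ times a form that is positive on nonconstant vectors. The other terms do not depend on $L$. Hence $\alpha\in\mathcal S$ for large $L$. The derivative at $\theta=0$ of the expression in (3) is $c_{ss}+Q_\alpha(\mathbf e_s)/(\pi_s\alpha_s^2)>0$, where $\mathbf e_s$ is the $s$-th unit vector. Thus $I(\alpha)>0$. ∎

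The next lemma is deterministic. It will also be applied to principal submatrices of $A$.

**Lemma 3.** *Let $A$ be a symmetric matrix whose index set is partitioned into $q$ nonempty blocks. Let $\bar A$ be symmetric and constant on each pair of blocks, and set $\rho=\|A-\bar A\|$. Let $z$ have a constant nonzero sign on each block, and set $d_i=(Az)_i/z_i$. Suppose that $\delta,\nu>0$ satisfy $\min_id_i\ge\rho+\delta$, $\nu\delta\ge16\rho^2|z|^2$, and*
$$\sum_{i<j}A_{ij}z_iz_j\big(f_{s(i)}-f_{s(j)}\big)^2\ge\nu|f|^2\quad\text{for all }f\in\mathbb R^q\text{ with }f_1=0. \tag{5}$$
*Then $M=D-A\succeq0$, its kernel is spanned by $z$, and its nonzero eigenvalues are at least $\frac14\min\{\delta,\nu/|z|^2\}$.*

*Proof.* Clearly $Mz=0$. Every vector can be written as $x=\tau z+Fz+y$, where $F=\mathrm{diag}\{f_{s(i)}\}$, $f_1=0$, and $y$ sums to zero on each block. The left side of (5) equals $(Fz)^\top MFz$. Since $\bar Ay=0$, we also have $y^\top My\ge\delta|y|^2$.

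Next, $MFz=(FA-AF)z$ and $\bar AFy=0$. Hence $A$ can be replaced by $A-\bar A$ in $y^\top(FA-AF)z$, and
$$2|y^\top MFz|\le4\rho|z||f||y|\le\tfrac12\big(\nu|f|^2+\delta|y|^2\big).$$
It follows that $x^\top Mx\ge\frac12(\nu|f|^2+\delta|y|^2)$. Finally, $|x-\tau z|^2\le2|f|^2|z|^2+2|y|^2$. ∎

From now on, $\bar A$ is the block-constant matrix that agrees with $\mathbb EA$ off the diagonal. For $s\ne t$, let $e_{st}=\sum_{i\in\mathcal W_s}X_{it}$.

**Lemma 4.** *Fix $\gamma>0$. There are constants $K,c_0>0$ such that the set $H=\{i:\deg(i)>K\Delta\}$ satisfies $\mathbb P(i\in H)\le e^{-2\gamma\Delta}$ for all $i$, and the following properties hold w.h.p.*

*(i) $\mathrm{vol}(H)\le\frac14Ne^{-\gamma\Delta}$. In particular, $\mathrm{vol}(S)\le K\Delta|S|+Ne^{-\gamma\Delta}$ for every set $S$.*

*(ii) $e_{st}=N\Delta\pi_sc_{st}+o(N)$ for $s\ne t$.*

*(iii) For every $s$ and all real numbers $(u_t)_{t\ne s}$, at least $c_0N$ agents $i\in\mathcal W_s$ satisfy*
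$$\Big|\sum_{t\ne s}X_{it}u_t\Big|\ge\sqrt\Delta\sum_{t\ne s}|u_t|.$$

*(iv) Every set of $m$ agents, $1\le m\le Ne^{-\gamma\Delta}$, spans fewer than $2m$ edges.*

*(v) Uniformly over the sets $E\supseteq H$ with $|E|\le Ne^{-\gamma\Delta}$, the complement $B$ of $E$ satisfies $\|(A-\bar A)_{BB}\|=o(\Delta)$. The bound is $O(\sqrt\Delta)$ if the weights take finitely many values.*

*Proof.* (i) We have
$$\mathbb E[\deg(i)\mathbf 1_{i\in H}]\le e^{-K\Delta}\,\mathbb Ee^{2\deg(i)}\le e^{(C-K)\Delta}.$$
Take $K=C+2\gamma$ and apply Markov's inequality.

(ii) The mean of $e_{st}$ is $N\Delta\pi_sc_{st}+O(\Delta)$, and its variance is $O(N\Delta)=o(N^2)$.

(iii) For fixed $s$, the variables $X_{it}$ with $i\in\mathcal W_s$ and $t\ne s$ are independent. Each has variance of exact order $\Delta$ and satisfies the central limit theorem. Hence, w.h.p., for each choice of signs $(\sigma_t)_{t\neq s}$ at least $c_0N$ agents satisfy
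$$\sigma_t(X_{it}-\mathbb EX_{it})\ge\sqrt\Delta\qquad\text{for all }t\ne s.$$
Given $u$, change its overall sign so that $\sum_{t\ne s}u_t\mathbb EX_{it}\ge0$, and choose $\sigma_t$ with $\sigma_tu_t=|u_t|$.

(iv) The probability of a violation of size $m$ is at most
$$\binom Nm\binom{\binom m2}{2m}\Big(\frac{C\Delta}N\Big)^{2m}\le\Big(\frac{C'\Delta^2m}N\Big)^m\le\big(C'\Delta^2e^{-\gamma\Delta}\big)^m.$$
The sum over $m\ge1$ tends to zero.

(v) If there are finitely many weights, apply Lemma 11 to the graph formed by the edges of each weight, deleting the edges that meet $E$. This is allowed because $|E|=o(N/\Delta)$, and the remaining degrees are at most $K\Delta$. We obtain the bound $O(\sqrt\Delta)$.

In general, round the weights towards zero to multiples of a fixed $h>0$. The matrix of rounding errors on $B$ has absolute row sums at most $hK\Delta$, and the matrix of expected errors has absolute row sums at most $Ch\Delta$. The norm is therefore at most $C_h\sqrt\Delta+Ch\Delta$, and $h$ is arbitrary. ∎

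## IV. *k*-partite consensus: Problem solution without the homogeneity constraint

We first show that every $\alpha\in\mathcal S$ can be enforced, with an exceptional set controlled by $I(\alpha)$.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and fix $\alpha\in\mathcal S$ and $0<\gamma<I(\alpha)$. W.h.p. there are a set $E$ with $|E|\le Ne^{-\gamma\Delta}$ and a positive diagonal matrix $D$ such that $M\succeq0$ and $\ker M$ is spanned by a vector equal to $\alpha_{s(i)}$ at every $i\notin E$.*

*If $Ne^{-\gamma\Delta}<1$, then $E=\emptyset$, the nonzero eigenvalues of $M$ are at least $c\Delta$, and*
$$d_i=\frac1{\alpha_{s(i)}}\sum_jA_{ij}\alpha_{s(j)}. \tag{6}$$

*Proof.* *Step 1: the exceptional set.* Denote the right side of (6) by $d_i^0$, and fix $\gamma_1\in(\gamma,I(\alpha))$. For each $s$, choose $\theta_s\ge0$ at which the expression in (3) exceeds $\gamma_1$. By (2), for a small constant $\eta>0$ and all large $N$,
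$$\mathbb P(d_i^0\le2\eta\Delta)\le e^{2\eta\theta_s\Delta}\,\mathbb Ee^{-\theta_sd_i^0}\le e^{-\gamma_1\Delta},\qquad i\in\mathcal W_s.$$
Let $E_0=H\cup\{i:d_i^0\le2\eta\Delta\}$. Markov's inequality and Lemma 4(i) give $|E_0|\le\frac12Ne^{-\gamma\Delta}$ w.h.p.

Starting from $E_0$, repeatedly add an agent that has at least four neighbours in the current set. Call the final set $E$. If $E_0$ is empty, so is $E$. Otherwise, $|E_0|$ additions would produce $2|E_0|$ agents spanning at least $4|E_0|$ edges, contrary to Lemma 4(iv). Thus $|E|\le Ne^{-\gamma\Delta}$. Every agent in the complement $B$ of $E$ has at most three neighbours in $E$.

*Step 2: consensus on $B$.* Define $z\in\mathbb R^B$ by $z_i=\alpha_{s(i)}$. Then
$$(A_{BB}z)_i/z_i=d_i^0+O(1)\ge2\eta\Delta-O(1).$$
Since $\mathrm{vol}(E)=o(N)$, Lemma 4(ii) shows that the left side of (5), for $A_{BB}$, equals $N\Delta Q_\alpha(f)+o(N)|f|^2$. For $f_1=0$ this is at least $cN\Delta|f|^2$.

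By Lemma 4(v), $\rho=o(\Delta)$, while $|z|^2=O(N)$. Lemma 3 therefore applies with $\delta=\eta\Delta$ and $\nu=cN\Delta$. The matrix
$$M_B=\mathrm{diag}\{(A_{BB}z)_i/z_i\}-A_{BB}$$
is positive semidefinite, has kernel spanned by $z$, and has nonzero eigenvalues at least $c\Delta$. This completes the proof when $E=\emptyset$.

*Step 3: the agents in $E$.* For the given graph and a large number $L$, set
$$A^L=A_{BB}+A_{BE}(LI-A_{EE})^{-1}A_{EB}.$$
Choose $d_i=L$ on $E$ and $d_i=(A^Lz)_i/z_i$ on $B$. The Schur complement in $M$ of the positive definite block $LI-A_{EE}$ is $D_{BB}-A^L$. It annihilates $z$ and tends to $M_B$ as $L\to\infty$. For large $L$ it is therefore positive semidefinite with kernel spanned by $z$, and all $d_i$ are positive. Hence $M\succeq0$, and its kernel is spanned by an extension of $z$. ∎

We now prove the converse. Here $D$, $E$ and $\alpha$ may depend on the graph in an arbitrary way.

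**Theorem 6.** *Let Assumptions 1 and 2 hold, and fix $0\le\gamma'<\gamma$. W.h.p., the following is true simultaneously for all $D$ and all sets $E$ with $|E|\le Ne^{-\gamma\Delta}$. If (1) reaches $k$-partite consensus outside $E$ and $\alpha$ is a decision vector, then:*

*(a) $\alpha\in\mathcal S$;*

*(b) if $Ne^{-\gamma\Delta}\ge1$, then also $I(\alpha)>\gamma'$.*

*Proof.* Work on the event of Lemma 4. Let $R$ consist of $E$, the neighbours of $E$, and $H$. Let $B$ be the complement of $R$. By Lemma 4(i),
$$|R|=O(\Delta Ne^{-\gamma\Delta}),\qquad\mathrm{vol}(R)=O(\Delta^2Ne^{-\gamma\Delta})=o(N). \tag{7}$$
An agent in $B$ and all its neighbours lie outside $E$. The kernel equation therefore gives
$$d_i\alpha_s=\sum_tX_{it}\alpha_t,\qquad i\in B\cap\mathcal W_s. \tag{8}$$

*Part (a).* Suppose that $\alpha_s=0$. Then $\sum_{t\ne s}X_{it}\alpha_t=0$ for all but $o(N)$ agents of $\mathcal W_s$. Lemma 4(iii) forces $\alpha=0$, a contradiction. Thus $\alpha$ is admissible.

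After rescaling $\alpha$ and relabelling the blocks, assume $|\alpha_1|=\max_s|\alpha_s|=1$. Let $f$ be nonconstant. Adding a constant to $f$ does not change $Q_\alpha(f)$, so assume $f_1=0$. Set
$$\Phi=\max_s|\alpha_s|f_s^2=|\alpha_r|f_r^2>0 .$$
Then $r\ne1$, and for all $s,t$,
$$|\alpha_s\alpha_t|f_s^2\le\Phi,\qquad|\alpha_s\alpha_tf_sf_t|\le\Phi. \tag{9}$$

Define $v_i=\alpha_{s(i)}f_{s(i)}$ on $B$ and $v_i=0$ on $R$. By (8), for $i\in B\cap\mathcal W_s$,
$$(Mv)_i=\sum_{t\ne s}X_{it}\alpha_t(f_s-f_t)+\sum_{j\in R}A_{ij}\alpha_{s(j)}f_{s(j)}. \tag{10}$$
Multiply by $\alpha_sf_s$ and sum over $i\in B$. By (9), dropping the last term and extending the sum to all agents changes the result by at most $3\Phi\,\mathrm{vol}(R)$. Using (7), (9) and Lemma 4(ii), we get
$$v^\top Mv=\sum_{s<t}e_{st}\alpha_s\alpha_t(f_s-f_t)^2+o(N)\Phi=N\Delta Q_\alpha(f)+o(N)\Phi. \tag{11}$$
The error is uniform in $D$, $E$, $\alpha$ and $f$.

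We next use the failure of homogeneity to bound $v^\top Mv$ from below. Let $y$ agree with $Mv$ on $B\cap\mathcal W_r$ and vanish elsewhere. Apply Lemma 4(iii) to block $r$ with $u_t=\alpha_t(f_r-f_t)$, and note that $|u_1|=|f_r|$. Only $o(N)$ agents belong to $R$ or have a neighbour in $R$. Hence (10) gives
$$|y|^2\ge\tfrac12c_0N\Delta f_r^2 .$$
By (8), the principal submatrix of $M$ on $B\cap\mathcal W_r$ has absolute row sums at most $2K\Delta/|\alpha_r|$. Since $M\succeq0$, the Cauchy–Schwarz inequality yields
$$|y|^4=(y^\top Mv)^2\le(y^\top My)(v^\top Mv)\le\frac{2K\Delta}{|\alpha_r|}\,|y|^2\,v^\top Mv .$$
Thus $v^\top Mv\ge c_0N\Phi/(4K)$. Comparison with (11) shows that
$$\Delta Q_\alpha(f)\ge\Big(\frac{c_0}{4K}-o(1)\Big)\Phi>0 .$$
Therefore $\alpha\in\mathcal S$.

*Part (b).* Consider only those $N$ for which $Ne^{-\gamma\Delta}\ge1$. Let
$$\Lambda^*_{st}(p)=\sup_{\theta\in\mathbb R}[\theta p-\Lambda_{st}(\theta)],\qquad J_s(p_1,\dots,p_q)=\sum_t\Lambda_{st}^*(p_t).$$
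The convex function $\Lambda^*_{st}$ is finite exactly on $\{0\}$, on a closed half-line with endpoint $0$, or on $\mathbb R$, according to the signs charged by $\mu_{st}$. It is continuous on this domain and has compact sublevel sets.

Fix $\gamma''\in(\gamma',\gamma)$. By uniform continuity, there is $h>0$ such that rounding each coordinate of a point with $J_s\le\gamma'$ up or down to a multiple of $h$ gives a point with $J_s\le\gamma''$. Multiples of $h$ are left unchanged, so rounding preserves the domain.

*Step 1: many agents have each atypical profile.* Take $s$, a point $\xi\in(h\mathbb Z)^q$ with $J_s(\xi)\le\gamma''$, and $\sigma\in\{\pm1\}^q$. There are finitely many such triples. Let $Z$ count the agents $i\in\mathcal W_s\setminus H$ such that
$$\sigma_tX_{it}\le\sigma_t\xi_t\Delta\qquad\text{for all }t. \tag{12}$$

The $t$-th inequality has probability at least $\exp(-(\Lambda^*_{st}(\xi_t)+o(1))\Delta)$. If $\xi_t$ is interior to the domain, this follows from (2) and Lemma 12. Otherwise $\xi_t=0$ and $\Lambda^*_{st}(0)=\pi_t|\mu_{st}|$, and it suffices that $i$ have no neighbour in $\mathcal W_t$. By independence and the bound $\mathbb P(i\in H)\le e^{-2\gamma\Delta}$,
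$$\mathbb EZ\ge Ne^{-(\gamma''+o(1))\Delta}.$$
In particular, $\mathbb EZ/\Delta\to\infty$.

Resampling one entry $A_{ij}$ changes $Z$ by at most $2$. It can decrease $Z$ only if one endpoint was counted and the old or the new entry is nonzero. A counted agent has at most $K\Delta$ neighbours, and a new entry is nonzero with probability $O(\Delta/N)$. Lemma 13 therefore gives $\mathrm{Var}\,Z\le C\Delta\,\mathbb EZ$.

Hence w.h.p. $Z\ge\frac12\mathbb EZ$ for every triple. This exceeds the bound on $|R|$ in (7). So, whatever $E$ is, each triple has an agent in $B$ that satisfies (12).

*Step 2: such an agent prevents consensus.* Suppose that $I_s(\alpha)\le\gamma'$, and put $g_t=\alpha_t/\alpha_s$. We claim that some $p\in\mathbb R^q$ satisfies
$$\sum_tg_tp_t\le0,\qquad J_s(p)=I_s(\alpha). \tag{13}$$
If $g_tw>0$ for all $t$ and $\mu_{st}$-almost all $w$, take $p=0$. Both $J_s(0)$ and $I_s(\alpha)$ then equal $\sum_t\pi_t|\mu_{st}|$.

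Otherwise, the expression in (3) tends to $-\infty$ as $\theta\to\infty$, so it has a maximizer $\theta\ge0$. Put $p_t=\Lambda_{st}'(-\theta g_t)$. Optimality gives $\sum_tg_tp_t\le0$ and $\theta\sum_tg_tp_t=0$. Since $\Lambda_{st}^*(p_t)=-\theta g_tp_t-\Lambda_{st}(-\theta g_t)$, (13) follows.

Let $\sigma_t$ be the sign of $g_t$, and round $p$ to a grid point $\xi$ with $\sigma_t\xi_t\le\sigma_tp_t$ for all $t$. Step 1 provides $i\in B\cap\mathcal W_s$ satisfying (12). By (8),
$$M_{ii}=d_i=\sum_tg_tX_{it}\le\Delta\sum_tg_tp_t\le0 .$$
Since $M\succeq0$, the $i$-th unit vector lies in $\ker M$. This vector is not constant on $\mathcal W_s\setminus E$, which contradicts Lemma 1. ∎

The two theorems combine into our main result.

**Theorem 7.** *Let Assumptions 1 and 2 hold. For every $\varepsilon>0$, w.h.p.*
$$\big\lfloor Ne^{-(I^*+\varepsilon)\Delta}\big\rfloor\ \le\ \mathrm{def}(A)\ \le\ Ne^{-(I^*-\varepsilon)\Delta}.$$
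*In particular:*

*(i) If $\liminf I^*\Delta/\log N>1$, there is a fixed $\alpha$ such that w.h.p. the stubbornness (6) yields $k$-partite consensus. For almost every initial condition the $k$ decisions are distinct and nonzero, and convergence is exponential with rate at least $c\Delta$.*

*(ii) If $\limsup I^*\Delta/\log N<1$, then w.h.p. no diagonal matrix $D$ yields $k$-partite consensus.*

*Proof.* The upper bound is trivial if $\varepsilon\ge I^*$. Otherwise, Lemma 2 provides $\alpha\in\mathcal S$ with $k$ distinct values and $I(\alpha)>I^*-\varepsilon$. Apply Theorem 5 with $\gamma=I^*-\varepsilon$. Taking $\varepsilon$ small also proves (i).

Now put $\gamma=I^*+\varepsilon$ and $\gamma'=I^*$. If the lower bound fails, then $Ne^{-\gamma\Delta}\ge1$, and consensus is reached outside a set of size at most $Ne^{-\gamma\Delta}$. On the event of Theorem 6, this gives $\alpha\in\mathcal S$ with $I(\alpha)>I^*$, which is impossible. Taking $\varepsilon$ small proves (ii). ∎

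In (i), the vector $\alpha$ does not depend on the realized graph. Once the target values are known, each agent computes (6) from its own edges.

## V. *k*-partite consensus under uniform antagonism

We now consider sparse random counterparts of the complete graph studied in [5]. In this case (4) can be evaluated explicitly.

**Theorem 8.** *Let Assumptions 1 and 2 hold with $q=k\ge3$. Suppose that $\int w\,d\mu_{st}(w)=-\beta<0$ for all $s\ne t$.*

*(i) An admissible $\alpha$ belongs to $\mathcal S$ if and only if, for some $r$,*
$$\alpha_r\alpha_s<0\ \text{ for all }s\ne r,\qquad\pi_r|\alpha_r|>\sum_{s\ne r}\pi_s|\alpha_s|. \tag{14}$$
*Hence, w.h.p., every decision vector of every $k$-partite consensus satisfies (14).*

*(ii) Suppose also that $\pi_s=1/k$, that $\mu_{ss}$ is a mass $ka\ge0$ at $+1$, and that $\mu_{st}$, $s\ne t$, is a mass $kb>0$ at $-1$. Then*
$$I^*=b+\Big(\sqrt a-\sqrt{(k-2)b}\Big)_+^2. \tag{15}$$

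*Proof.* (i) Put $\omega_s=\pi_s\alpha_s$ and $\Omega=\sum_s\omega_s$. Since $c_{st}=-\beta\pi_t$ for $s\ne t$,
$$Q_\alpha(f)=\beta\Big[\Big(\sum_s\omega_sf_s\Big)^2-\Omega\sum_s\omega_sf_s^2\Big]. \tag{16}$$
Let $\alpha\in\mathcal S$, and change its sign so that $\Omega\ge0$. If two of the $\omega_s$ were positive, a nonzero $f$ supported on them with $\sum_s\omega_sf_s=0$ would give $Q_\alpha(f)\le0$. So at most one is positive. If $\Omega=0$, the same argument shows that at most one is negative, contrary to $k\ge3$. Thus $\Omega>0$ and exactly one entry is positive, which is (14).

Conversely, assume (14) with $\alpha_r>0$, and normalize $f$ by $f_r=0$. Then $Q_\alpha(f)\ge\beta\Omega\sum_{s\ne r}|\omega_s|f_s^2$, which is positive unless $f=0$. The last claim follows from Theorem 6(a).

(ii) In this model,
$$I_s(\alpha)=\sup_{\theta\ge0}\Big[a(1-e^{-\theta})+b\sum_{t\ne s}\big(1-e^{\theta\alpha_t/\alpha_s}\big)\Big].$$
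Let $\alpha$ satisfy (14), and choose $s\ne r$ with $|\alpha_s|$ minimal. Then $\alpha_t/\alpha_s\ge1$ for $t\ne r,s$, and so
$$I_s(\alpha)\le b+\sup_{\theta\ge0}\big[a(1-e^{-\theta})+(k-2)b(1-e^\theta)\big].$$
The right side is the value in (15).

For the reverse inequality, take $\alpha=(-L,1,\dots,1)$ with $L>k-1$. Then $I_1(\alpha)=a+(k-1)b$, which is at least this value. For $s>1$ and each fixed $\theta>0$, the term $b(1-e^{-\theta L})$ tends to $b$ as $L\to\infty$. Hence $I_s(\alpha)$ tends to the value in (15). ∎

The designs that approach the optimum thus give the other clusters a common enemy. Friendships do not improve the exponent until $a>(k-2)b$.

**Example 1.** Take $k=3$ and $a=b=1$, so that the mean degree is asymptotically $3\Delta$ and $I^*=1$. Isolated agents disappear at mean degree $\log N$, but the threshold for tripartite consensus is at mean degree $3\log N$. At mean degree $2\log N$, w.h.p. the best stubbornness leaves $N^{1/3+o(1)}$ agents out of agreement.

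On the complete unweighted graph, the design of [5] attains every decision whose sum over the agents is zero. No vector with $\sum_s\pi_s\alpha_s=0$ satisfies (14). The assumption $\Delta=o(N)$ therefore cannot be removed from Theorem 6(a). By (16), these vectors do satisfy $Q_\alpha\ge0$, and the next result shows that they can still be attained approximately.

**Theorem 9.** *Let Assumptions 1 and 2 hold, with weights taking finitely many values. Fix an admissible $\alpha$ such that $Q_\alpha(f)\ge0$ for all $f$ and $\liminf I(\alpha)\Delta/\log N>1$. W.h.p. there is $D$ such that $M\succeq0$ and $\ker M$ is spanned by a vector $z$ with*
$$\max_i|z_i-\alpha_{s(i)}|=O(\Delta^{-1/2}).$$

*Proof.* Choose $\gamma<I(\alpha)$ with $Ne^{-\gamma\Delta}\to0$. Step 1 in the proof of Theorem 5 does not use $\alpha\in\mathcal S$. It shows that w.h.p. $\deg(i)\le K\Delta$ and $d_i^0>2\eta\Delta$ for all $i$. Lemma 4(v) gives $\rho=\|A-\bar A\|=O(\sqrt\Delta)$.

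For $i\in\mathcal W_s$, consider the number
$$\sum_{t\ne s}\mathrm{sign}(\alpha_s\alpha_t)\,\mathrm{sign}(X_{it}-\mathbb EX_{it}).$$
Subtract its average over $\mathcal W_s$ and call the result $\zeta_i$, so that $|\zeta_i|\le2q$. By independence, Chebyshev's inequality and the central limit theorem, w.h.p. for all $s\ne t$,
$$\mathrm{sign}(\alpha_s\alpha_t)\sum_{i\in\mathcal W_s}\zeta_iX_{it}=\sum_{i\in\mathcal W_s}\mathbb E|X_{it}-\mathbb EX_{it}|+o(N\sqrt\Delta)\ge cN\sqrt\Delta. \tag{17}$$

For a constant $L$ to be chosen, set $z_i=\alpha_{s(i)}(1+L\zeta_i/\sqrt\Delta)$. Then $d_i=(Az)_i/z_i=d_i^0+O(L\sqrt\Delta)$, which is at least $\rho+\eta\Delta$ for large $N$.

Expand $\sum_{i\in\mathcal W_s,j\in\mathcal W_t}A_{ij}z_iz_j$ in powers of $L$. The constant term is given by Lemma 4(ii), and the linear term is bounded below by (17). Since $\bar A\zeta$ vanishes block by block, the quadratic term is $O(L^2N\rho/\Delta)=o(N)$. The sum is therefore at least
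$$N\Delta\pi_sc_{st}\alpha_s\alpha_t+cLN,$$
with $c>0$ independent of $L$. As $Q_\alpha\ge0$, condition (5) holds with $\nu=cLN$. Finally, $\rho^2|z|^2\le CN\Delta$ for large $N$, with $C$ independent of $L$. Lemma 3 applies with $\delta=\eta\Delta$ once $L$ is large enough. ∎

**Example 2.** In Theorem 8(ii), take $k=4$, $a=7$, $b=1$ and $\Delta=\frac13\log N$. Then $I^*=10-2\sqrt{14}<3$, so w.h.p. exact consensus is impossible. For $\alpha=(1,1,-1,-1)$, however, $Q_\alpha\ge0$ and
$$I(\alpha)=\big(\sqrt{a+2b}-\sqrt b\big)^2=4>3 .$$
By Theorem 9, w.h.p. the agents of each cluster can all be brought into agreement up to a relative error $O((\log N)^{-1/2})$.

## VI. *k*-partite consensus with self-tuning agents

Formula (6) requires an agent to know its edge weights and the targets of its neighbours. We show that the magnitude $|z_i|$ of its own target is enough.

As in [18], the network discusses a sequence of issues $m=1,2,\dots$. On issue $m$, the initial opinions are fresh independent uniform signs. System (1) runs with stubbornness vector $d^m$ for a time $T_m=\log\log(m+2)$ and produces the final opinions $x^m$. Each agent then sets
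$$d_i^{m+1}=\Big(d_i^m+\frac{(x_i^m)^2-z_i^2}{m}\Big)_+ . \tag{18}$$
This is stochastic gradient descent on an exponentially smoothed semidefinite program. Such smoothings, and randomized estimates of their gradients, are known in semidefinite optimization [16], [17]. Here the opinion dynamics supplies the estimate.

**Theorem 10.** *Let $A$ be any symmetric matrix with zero diagonal, and let $z$ have no zero entry. Suppose that some $D^*=\mathrm{diag}\{d_i^*\}$ satisfies $D^*-A\succeq0$ and $(D^*-A)z=0$. Then, for every $d^1\ge0$, the rule (18) gives $d^m\to d^*$ almost surely.*

*Proof.* Define the convex functions
$$\phi_m(d)=\sum_iz_i^2d_i+\frac1{2T_m}\,\mathrm{tr}\,e^{2T_m(A-D)} .$$
The vector $g^m$ with entries $z_i^2-(x_i^m)^2$ has conditional mean $\nabla\phi_m(d^m)$ given the past. Since $d^m\ge0$, we have $|g^m|\le|z|^2+Ne^{2T_m\|A\|}$. Thus $|g^m|$ and $|d^m|$ grow at most like a fixed power of $\log m$.

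Fix $\varepsilon>0$. We claim that, for some $c>0$ and all large $m$,
$$\phi_m(d)-\phi_m(d^*)\ge c\qquad\text{whenever }|d-d^*|\ge\varepsilon. \tag{19}$$
By convexity, it suffices to consider the sphere $|d-d^*|=\varepsilon$. Note that $\phi_m(d^*)\to z^\top D^*z=z^\top Az$. If the claim fails, there are $m_j\to\infty$ and points $d^{(j)}\to d$ on this sphere with $\limsup_j\phi_{m_j}(d^{(j)})\le z^\top Az$. The trace terms are then bounded, which forces $D-A\succeq0$. They are also nonnegative, so $z^\top(D-A)z\le0$. Hence $(D-A)z=0$, and $d=d^*$ because $z$ has no zero entry. This contradiction proves (19).

Put $u_m=|d^m-d^*|^2$. Since $A$ has zero diagonal, $d^*\ge0$, so taking positive parts in (18) does not increase the distance to $d^*$. By convexity,
$$u_{m+1}\le u_m-\frac2m\big(\phi_m(d^m)-\phi_m(d^*)\big)+r_m,$$
where
$$r_m=-\frac2m\big(g^m-\nabla\phi_m(d^m)\big)^\top(d^m-d^*)+\frac{|g^m|^2}{m^2}.$$
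The first terms of $r_m$ are martingale differences with summable variances, and the second terms are summable. Hence $\sum_mr_m$ converges almost surely.

For large $m$, (19) gives $u_{m+1}\le u_m-2c/m+r_m$ whenever $u_m\ge\varepsilon^2$. Since $\sum_m1/m=\infty$, we have $u_m<\varepsilon^2$ infinitely often. The steps of (18) tend to zero, so every late excursion above $\varepsilon^2$ starts at $\varepsilon^2+o(1)$. It can rise by only $o(1)$, because $\sum_m r_m$ converges. Thus $\limsup_m u_m\le\varepsilon^2$, and $\varepsilon$ is arbitrary. ∎

In the regime of Theorem 7(i), w.h.p. the hypothesis holds with $z_i=\alpha_{s(i)}$. The rule (18) then converges almost surely to the stubbornness (6).

## VII. Conclusions

For sparse random block models in which all pairs of distinct blocks interact, we have determined how many agents constant stubbornness must leave out of exact agreement, to first order in the exponent. In clustered models, a logarithmic mean degree takes the place of homogeneity, and the required constant is given by (4). Under uniform antagonism with at least three clusters, exact consensus always sets one cluster against the rest.

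The results do not cover directed networks, a growing number of blocks, blocks that do not interact, or the critical window $I^*\Delta\sim\log N$. The tuning rule needs the target magnitudes to be supplied, and we have not bounded its speed of convergence.

## Appendix

The following published results were used above.

**Lemma 11** [19]. *Let $G$ be the adjacency matrix of a random graph on $N$ vertices with independent edges of probabilities $p_{ij}$, and let $d=N\max p_{ij}$. With probability at least $1-1/N$, the following holds for every set of at most $10N/d$ vertices. If $G'$ is obtained by deleting the edges that meet this set, and $d'$ is its maximum degree, then $\|G'-\mathbb EG\|\le C(\sqrt d+\sqrt{d'})$, where $C$ is an absolute constant.*

**Lemma 12** (Gärtner–Ellis lower bound [20]). *Let $\Delta\to\infty$, and let $X_N$ be real random variables with $\Delta^{-1}\log\mathbb Ee^{\theta X_N}\to\Lambda(\theta)$, where $\Lambda$ is finite and differentiable on $\mathbb R$. Let $\Lambda^*$ be its Legendre transform. For every open set $O$,*
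$$\liminf\Delta^{-1}\log\mathbb P(X_N/\Delta\in O)\ge-\inf_O\Lambda^* .$$

**Lemma 13** (Efron–Stein inequality [21]). *Let $Z$ be a square integrable function of finitely many independent variables, and let $Z^{(e)}$ be obtained by independently resampling the $e$-th variable. Then $\mathrm{Var}\,Z\le\sum_e\mathbb E\big[(Z-Z^{(e)})_+^2\big]$.*
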